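\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rng}[2]{[\![#1,#2]\!]}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[The mean field limit of correlated equilibria]{The mean field limit of correlated equilibria with fully observed states}
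\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study symmetric $N$-player games in discrete time, with finite state and action sets and positive transition probabilities, in which every player observes every state. Limits of approximate correlated equilibria are shown to solve a mean field game in which the mediator monitors the representative player, subject to a non-signalling condition. If the transitions depend on the actions but not on the empirical measure, the converse holds too, which identifies the set of limits. For repeated games with identifiable actions and two strict equilibria we deduce a folk theorem: the long-run limits are exactly the coarse correlated equilibria of the stage game. In an explicit example, exact correlated equilibria converge to a flow that no correlated solution of Bonesini, Campi and Fischer produces.
\end{abstract}
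\maketitle

\section{Introduction}

Starting from the model of Bonesini, Campi and Fischer \cite{BCF}, we ask what becomes of the correlated equilibria of a symmetric $N$-player game in discrete time when $N$ tends to infinity and each player observes the states of all the others.

Mean field games (MFGs) were introduced in \cite{HMC,LL}. They describe a large symmetric game through one representative player, whose best response to a flow of measures must reproduce that flow. Two kinds of theorem justify this description. Approximation theorems turn MFG solutions into approximate $N$-player equilibria, and convergence theorems show that limits of equilibria are MFG solutions. Convergence is delicate for closed-loop strategies, since the population can react to a single deviation. For Nash equilibria of non-degenerate diffusion models it was proved in \cite{CDLL} by means of the master equation, and in \cite{Lacker,LLF} without uniqueness. In these works every player sees every state, and yet the representative player of the limit game is anonymous. Noise prevents all but a few players from influencing the aggregate, so a typical player can be neither rewarded nor punished. The same principle underlies the anti-folk theorems of \cite{Green,FLP}.

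In a \emph{correlated equilibrium} (CE), due to Aumann \cite{Aumann}, a mediator draws a strategy profile before play starts and tells each player her own component, from which she has no incentive to deviate. In the weaker \emph{coarse} correlated equilibrium of Moulin and Vial \cite{MV}, she must commit to the suggestion before seeing it. Mediators who remain active during play are studied in \cite{Forges86,Solan}.

CE were brought to MFGs by Campi and Fischer \cite{CF}, who proved both kinds of theorem for strategies depending only on time and on the player's own state. In \cite{BCF}, deviations may also use the history of the empirical measure. That paper proves an approximation theorem for solutions with finitely many flows and a special information structure, and it contains no convergence theorem. Related notions appear in \cite{Muller} and, with suggestions sent period by period, in \cite{Zhao}. Both directions are known for static games \cite{KST}. Coarse correlated equilibria of MFGs are the subject of \cite{CCF,CCT}.

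Here, suggestions and deviations may depend on the history of all $N$ states, as strategies do in \cite{Lacker}. The representative player then ceases to be anonymous in the limit. She cannot be punished through the aggregate, but she can be left \emph{uninformed} about it, and the mediator can arrange this although he leaves before play starts. Throughout, the data are continuous and the initial and transition probabilities are positive. We obtain the following results.
\begin{itemize}
\item[-] We define \emph{monitored solutions} of the MFG and prove that every limit of approximate CE is the outcome of one (Theorem~\ref{ThmConv}). The equilibria need not be symmetric.
\item[-] Suppose that the transitions do not depend on the empirical measure, and do depend on the action at each date except possibly the last. Then the outcome of every monitored solution is such a limit (Theorem~\ref{ThmApprox}). Nothing is assumed about the solution.
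\item[-] Consider a repeated game in which states are noisy signals that statistically identify actions, and the stage game has two strict equilibria. As first $N$ and then the horizon tend to infinity, the limits of time-averaged play in approximate CE are exactly the coarse correlated equilibria of the stage game (Theorem~\ref{ThmFolk}). Thus no commitment is needed to sustain them.
\item[-] We give a two-period game with an \emph{exact} CE, for every $N$, in which everybody pays for a public good. Nobody pays in the correlated solutions of \cite{CF,BCF}, or in limits of Nash equilibria (Proposition~\ref{PropEx}).
\end{itemize}
We do not identify the set of limits when the transitions depend on the empirical measure. In that case we prove only the first inclusion.

Several tools are borrowed. Deviations are handled by a change of measure, as in \cite{Lacker}. The convergence proof splits a suggested strategy into a noise-stable and a noise-sensitive part, in the spirit of \cite{BKS}. Independent lotteries at different histories, and encrypted suggestions whose keys are released later, are familiar ways of replacing an active mediator \cite{Forges88,Solan,HST}. Information is used as a reward in dynamic persuasion, see \cite{ES}. Our folk theorem uses a running test as in \cite{Radner} and a terminal phase as in \cite{BK}.

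The paper is organized as follows. Section~\ref{SecNot} fixes the notation. Sections~\ref{SecN} and~\ref{SecMFG} describe the $N$-player game and the mean field game. Convergence is proved in Section~\ref{SecConv} and approximation in Section~\ref{SecApprox}. Section~\ref{SecFolk} contains the folk theorem and Section~\ref{SecEx} the example. Appendix~\ref{SecApp} proves a lemma on resampling.

\section{Preliminaries and notation}\label{SecNot}

We write $\rng mn$ for the integers from $m$ to $n$. For a compact metric space $E$, the set $\cP(E)$ of Borel probability measures carries the Wasserstein distance $W_1$, which makes it compact and metrizes weak convergence. Finite sets carry the discrete metric, so that $W_1$ is then the total variation distance, denoted $\dist$. The supremum norm is $\|\cdot\|$.

The horizon is $T\ge1$. The sets $\X$ of states and $\Gamma$ of actions are finite, with $|\X|\ge2$. We are given an initial distribution $\mathfrak m_0\in\cP(\X)$, transition probabilities $p_t(y|x,m,a)$, running costs $f_t(x,m,a)$ and a terminal cost $F(x,m)$, where $t\in\rng0{T-1}$, $x,y\in\X$, $m\in\cP(\X)$ and $a\in\Gamma$. The following assumption is always in force.
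\begin{itemize}
\item[\textbf{(A1)}] The functions $p_t$, $f_t$ and $F$ are continuous in $m$, and there is $c>0$ such that $\mathfrak m_0\ge c$ and $p_t\ge c$ for all $t$.
\end{itemize}
It follows from the assumptions of \cite{BCF} when $\mathfrak m_0$ has full support.

Let $\mathcal W:=(\X\times\Gamma)^T\times\X$ be the set of state-action paths. For $b\in\Gamma^T$, a path $(x,a)\in\mathcal W$ and a flow $m\in\cP(\X)^{T+1}$, set
\[
C(b;x,a,m):=\prod_{t=0}^{T-1}\frac{p_t(x_{t+1}|x_t,m_t,b_t)}{p_t(x_{t+1}|x_t,m_t,a_t)}\cdot\Big(\sum_{t=0}^{T-1}f_t(x_t,m_t,b_t)+F(x_T,m_T)\Big).
\]
This function is bounded and uniformly continuous in $m$.

A \emph{menu} is an element $\kappa=(\kappa(a|x))$ of $\mathcal K:=\cP(\Gamma)^{\X}$. We give $\mathcal K\subset\mathbb R^{\X\times\Gamma}$ the Euclidean norm $|\cdot|$, so that $|\kappa|^2\le|\X|$.

\section{The N-player game}\label{SecN}

Let $N\ge2$. A \emph{history} at time $t$ is an element of $\cH_t:=(\X^N)^{t+1}$. A \emph{strategy} is a map $\varphi\colon\bigcup_{t<T}\cH_t\to\Gamma$, and $\mathcal R_N$ is the finite set of strategies. States are thus public, while actions are not observed.

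A \emph{correlated suggestion} is a distribution $\gamma^N\in\cP(\mathcal R_N^N)$. It generates play as follows. The mediator draws $\Phi=(\Phi_1,\dots,\Phi_N)$ from $\gamma^N$. The initial profile $\bX_0$ is independent of $\Phi$ and has law $\mathfrak m_0^{\otimes N}$. Write
\[
\bX_t=(X^1_t,\dots,X^N_t),\quad H_t:=(\bX_0,\dots,\bX_t),\quad A^j_t:=\Phi_j(H_t),\quad \mu^{j,N}_t:=\frac1{N-1}\sum_{l\ne j}\delta_{X^l_t}.
\]
Given $(\Phi,H_t)$, the states $X^j_{t+1}$ are independent with laws $p_t(\cdot|X^j_t,\mu^{j,N}_t,A^j_t)$. The \emph{outcome} of $\gamma^N$ is the law of
\[
\Lambda^N:=\frac1N\sum_{j=1}^N\delta_{(X^j,A^j)}\in\cP(\mathcal W).
\]

A \emph{strategy modification} is a map $w\colon\mathcal R_N\to\mathcal R_N$, and $\iota$ denotes the identity. Let $J^N_i(\gamma^N,w)$ be the expectation of
\[
\sum_{t=0}^{T-1}f_t(X^i_t,\mu^{i,N}_t,b_t)+F(X^i_T,\mu^{i,N}_T)
\]
when player $i$ plays $b_t:=w(\Phi_i)(H_t)$ and the others follow their suggestions.

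\begin{definition}
Let $\varepsilon\ge0$. We call $\gamma^N$ an \emph{$\varepsilon$-correlated equilibrium} ($\varepsilon$-CE) if $J^N_i(\gamma^N,\iota)\le J^N_i(\gamma^N,w)+\varepsilon$ for all $i$ and $w$. It is a CE if $\varepsilon=0$.
\end{definition}

This is \cite[Definition~3.5]{BCF} with a larger set of strategies. By averaging, the inequality extends to randomized modifications.

\begin{lemma}\label{LemCM}
We have $J^N_i(\gamma^N,w)=\E[C(b;X^i,A^i,\mu^{i,N})]$, where $b_t=w(\Phi_i)(H_t)$ and the expectation refers to the play in which nobody deviates.
\end{lemma}

\begin{proof}
The probability of a value of $(\Phi,H_T)$ is a product of $\gamma^N$, $\mathfrak m_0^{\otimes N}$ and individual transition probabilities. The deviation changes only the factors that belong to player $i$. The ratio of the two probabilities is the product in the definition of $C$.
\end{proof}

\section{The mean field game}\label{SecMFG}

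In each period, the representative player first receives a menu, then learns her state, and then receives a suggested action. Her path is
\[
Y=(\kappa_0,X_0,A_0,\dots,\kappa_{T-1},X_{T-1},A_{T-1},X_T)\in\mathcal Y:=(\mathcal K\times\X\times\Gamma)^T\times\X .
\]
For $t\in\rng0T$, let $Z_t$ be the part of $Y$ that precedes $X_t$. If $t<T$, its last entry is $\kappa_t$.

A \emph{realization} of $\rho\in\cP(\cP(\mathcal Y))$ is a pair $(\Pi,Y)$ such that $\Pi$ has law $\rho$ and $Y$ has conditional law $\Pi$ given $\Pi$. The random measure $\Pi$ describes the population. We denote by
\[
\Pi_t,\qquad M_t,\qquad\mu_t,\qquad\Lambda
\]
the laws under $\Pi$ of $Z_t$, of $(X_0,\dots,X_t)$, of $X_t$ and of the state-action path $(X,A)$, respectively. The \emph{outcome} of $\rho$ is the law of $\Lambda$.

The player's information at time $t$ is $I_t:=(Z_t,X_t,A_t,M_t)$. A \emph{strategy modification} is a sequence $w=(w_t)_{t<T}$ of Borel functions of $I_t$ with values in $\Gamma$, and $\iota$ is the modification $w_t(I_t)=A_t$. The cost of $w$ is
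\[
J(\rho,w):=\E\big[C\big((w_t(I_t))_{t<T};X,A,\mu\big)\big].
\]

\begin{definition}\label{DefSol}
We call $\rho$ a \emph{monitored solution} if, for all $t<T$, $y\in\X$ and $a\in\Gamma$, the following conditions hold.
\begin{itemize}
\item[\textbf{(Con)}] $\PP(X_0=y\,|\,\Pi,Z_0)=\mathfrak m_0(y)$ and $\PP(X_{t+1}=y\,|\,\Pi,Z_{t+1})=p_t(y|X_t,\mu_t,A_t)$.
\item[\textbf{(NS)}] $\PP(A_t=a\,|\,\Pi_t,Z_t,X_t)=\kappa_t(a|X_t)$.
\item[\textbf{(Opt)}] $J(\rho,\iota)\le J(\rho,w)$ for every strategy modification $w$.
\end{itemize}
\end{definition}

These are the \emph{consistency}, \emph{non-signalling} and \emph{optimality} conditions.

\begin{remark}
Suppose that the mediator draws menus and suggestions from the conditional laws prescribed by $\Pi$, given his earlier messages and the player's \emph{actual} states. If the player uses $w$, only her transitions change. As in Lemma~\ref{LemCM}, her expected cost is then $J(\rho,w)$. She cannot affect the population, but she can affect what she is told. In \cite{CF,BCF} the whole suggestion is known at time zero, and this incentive is absent.
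\end{remark}

\begin{remark}
By \textbf{(Con)}, the menu $\kappa_t$ is fixed before $X_t$ is drawn. By \textbf{(NS)}, the suggestion $A_t$ tells the player nothing further about $\Pi_t$, which represents the mediator's earlier randomization. It may still be correlated with his new randomization, and so with the future flow. Hence he can make the disclosure of a new secret depend on the current state, but the disclosure of an old secret only on earlier states. Remark~\ref{RemNS} shows that this restriction matters.
\end{remark}

\section{Convergence of N-player Correlated Equilibria}\label{SecConv}

\begin{theorem}\label{ThmConv}
Assume \textbf{\emph{(A1)}}. Let $\gamma^N$ be an $\varepsilon_N$-CE for infinitely many $N$, with $\varepsilon_N\to0$. Then every limit point of the outcomes of $\gamma^N$ is the outcome of a monitored solution.
\end{theorem}

The $N$-player game has no menus, so they have to be constructed. A player will obtain hers by averaging her suggested strategy over slightly perturbed state profiles.

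Fix $N\ge16$ and $t<T$. Set $\cF_t:=\sigma(\Phi,H_t)$ and $\cF_{-1}:=\sigma(\Phi)$, and let $H_{-1}$ be the empty history. Given $\cF_{t-1}$, the profile $\bX_t$ has a product law, with marginals $q^1,\dots,q^N$ bounded below by $c$. For $\xi\in\X^N$ define the menu $d^i(\xi)$ by
\[
d^i(\xi)(a|x):=\one\{\Phi_i(H_{t-1},(x,\xi^{-i}))=a\},
\]
where $(x,\xi^{-i})$ is $\xi$ with its $i$-th coordinate replaced by $x$. Let $R$ be the Markov kernel on $\X^N$ that replaces one uniformly chosen coordinate by a uniformly chosen state. Let $\mathcal C_k$ be the convex hull of $R^0,\dots,R^k$. Kernels act on functions by $Sd(\xi)=\sum_{\xi'}S(\xi,\xi')d(\xi')$. The next lemma is proved in Appendix~\ref{SecApp}.

\begin{lemma}\label{LemStab}
There are numbers $\delta_N\to0$, depending only on $c$ and $|\X|$, an integer $k\in[1,N^{1/4}]$ and a non-random $S\in\mathcal C_k$ with the following property. Set $g^i:=Sd^i$. If $S'\in\mathcal C_k$ and $\bX'$ has conditional law $S'(\bX_t,\cdot)$ given $\cF_t$, then
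\begin{itemize}
\item[i)] the conditional laws of $\bX'$ and $\bX_t$ given $\cF_{t-1}$ are within $\delta_N$ in total variation;
\item[ii)] $\frac1N\sum_{i=1}^N\E|g^i(\bX')-g^i(\bX_t)|^2\le\delta_N$.
\end{itemize}
\end{lemma}

Note also that $\bX'$ and $\bX_t$ differ in at most $N^{1/4}$ coordinates.

\begin{proof}[Proof of Theorem~\ref{ThmConv}]
\emph{Step 1: the candidate solution.} For each $t<T$ set $\kappa^i_t:=g^i(\bX_t)$. This menu is a function of $(\Phi_i,H_t)$, so player $i$ knows it. It does not depend on $X^i_t$, because $R$ preserves the property of not depending on the $i$-th coordinate.

Let $Y^i\in\mathcal Y$ be the path of menus, states and actions of player $i$, and set $\Pi^N:=\frac1N\sum_i\delta_{Y^i}$. Take a subsequence along which the outcomes converge. By compactness, we may assume that the law of $\Pi^N$ converges along it to some $\rho$. Since $\Lambda^N$ is a marginal of $\Pi^N$, the outcomes converge to that of $\rho$. It remains to verify Definition~\ref{DefSol}.

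For $t<T$, write $Z^i_t(\xi)$ for $Z^i_t$ with its last entry replaced by $g^i(\xi)$, and set $\Pi^N_t(\xi):=\frac1N\sum_i\delta_{Z^i_t(\xi)}$. These functions of $\xi$ are determined by $\cF_{t-1}$, and
\begin{equation}\label{EqW1}
W_1\big(\Pi^N_t(\xi),\Pi^N_t(\xi')\big)\le\frac1N\sum_{i=1}^N|g^i(\xi)-g^i(\xi')|.
\end{equation}

\step{Step 2: consistency.} Fix $t<T$, $y\in\X$ and a Lipschitz function $\psi$. Set
\[
\eta^i(\xi):=\psi(Z^i_t(\xi))\big(\one\{\xi^i=y\}-q^i(y)\big),\qquad\bar\eta:=\frac1N\sum_{i=1}^N\eta^i .
\]
Let $\mathsf j$ be an independent uniform index, and obtain $\bX'$ from $\bX_t$ by replacing coordinate $\mathsf j$ by an independent uniform state. Given $\cF_{t-1}$, $\mathsf j$ and $\bX'$, both $\bar\eta(\bX')$ and $\psi(Z^{\mathsf j}_t)$ are known, while $X^{\mathsf j}_t$ has law $q^{\mathsf j}$. Hence $\E[\bar\eta(\bX')\eta^{\mathsf j}(\bX_t)]=0$, and
\[
\E[\bar\eta(\bX_t)^2]=\E\big[(\bar\eta(\bX_t)-\bar\eta(\bX'))\,\eta^{\mathsf j}(\bX_t)\big]\le\|\psi\|\,\E|\bar\eta(\bX_t)-\bar\eta(\bX')|.
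\]
This tends to zero by Lemma~\ref{LemStab}~ii) with $S'=R$. For $t=T$ the same conclusion is immediate, because $Z^i_T$ does not depend on $\bX_T$ and the summands are conditionally independent and centred.

The empirical measure of all $N$ states is within $1/N$ of each $\mu^{i,N}_{t-1}$, and $p_{t-1}$ is uniformly continuous. In the limit we therefore get
\[
\int\psi(Z_t)\big(\one\{X_t=y\}-p_{t-1}(y|X_{t-1},\mu_{t-1},A_{t-1})\big)\,d\Pi=0\qquad\rho\text{-a.s.},
\]
with $\mathfrak m_0(y)$ in place of $p_{t-1}$ if $t=0$. As $\psi$ is arbitrary, \textbf{(Con)} follows.

\step{Step 3: non-signalling.} Fix $t<T$, $a\in\Gamma$ and a Lipschitz function $\psi$ of three arguments. Set $\psi^i(\xi):=\psi(\Pi^N_t(\xi),Z^i_t(\xi),\xi^i)$, and let $\bX'$ be as in Lemma~\ref{LemStab} with $S'=S$. Then
\begin{align*}
\frac1N\sum_i\E\big[\psi^i(\bX_t)\,\kappa^i_t(a|X^i_t)\big]
&=\frac1N\sum_i\E\big[\psi^i(\bX_t)\,d^i(\bX')(a|X^i_t)\big]\\
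&=\frac1N\sum_i\E\big[\psi^i(\bX')\,d^i(\bX')(a|X'^{\,i})\big]+o(1)\\
&=\frac1N\sum_i\E\big[\psi^i(\bX_t)\,d^i(\bX_t)(a|X^i_t)\big]+o(1).
\end{align*}
The first equality is the definition of $\kappa^i_t$. The second uses Lemma~\ref{LemStab}~ii), inequality \eqref{EqW1}, and the fact that at most $N^{1/4}$ coordinates change. The third uses Lemma~\ref{LemStab}~i).

Now $d^i(\bX_t)(a|X^i_t)=\one\{A^i_t=a\}$. So the first and last averages are expectations of continuous functions of $\Pi^N$, and in the limit
\[
\E\big[\psi(\Pi_t,Z_t,X_t)\big(\one\{A_t=a\}-\kappa_t(a|X_t)\big)\big]=0 .
\]
This is \textbf{(NS)}.

\step{Step 4: optimality.} Let $\beta_t(\cdot|I_t)\in\cP(\Gamma)$, $t<T$, be continuous in $I_t$. Let $M^N_t$ be the empirical measure of the state paths up to time $t$. Then $I^i_t:=(Z^i_t,X^i_t,A^i_t,M^N_t)$ is a function of $(\Phi_i,H_t)$. Player $i$ can therefore use the randomized modification that draws her action from $\beta_t(\cdot|I^i_t)$, independently at each history. Apply Lemma~\ref{LemCM}, average the equilibrium inequalities over $i$, and let $N\to\infty$. This gives
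\begin{equation}\label{EqBeta}
J(\rho,\iota)\le\E\Big[\sum_{b\in\Gamma^T}C(b;X,A,\mu)\prod_{t<T}\beta_t(b_t|I_t)\Big].
\end{equation}
For a Borel function $w_t$, the map $\delta_{w_t}$ is a limit in $L^1$, under the law of $I_t$, of continuous $\cP(\Gamma)$-valued maps. Since $C$ is bounded, \eqref{EqBeta} implies \textbf{(Opt)}.
\end{proof}

\section{Approximate N-player Correlated Equilibria}\label{SecApprox}

For the converse we need two more assumptions on the dynamics.
\begin{itemize}
\item[\textbf{(A2)}] The transition probabilities $p_t(y|x,a)$ do not depend on $m$.
\item[\textbf{(A3)}] For each $t\le T-2$ there are $x,a,a'$ with $p_t(\cdot|x,a)\ne p_t(\cdot|x,a')$.
\end{itemize}
Both hold in the example of \cite[Section~7]{BCF}.

\begin{theorem}\label{ThmApprox}
Assume \textbf{\emph{(A1)--(A3)}}, and let $\rho$ be a monitored solution. Then there are $\varepsilon_N\to0$ and $\varepsilon_N$-CE $\gamma^N$, $N\ge2$, whose outcomes converge to the outcome of $\rho$. Moreover, $\max_i|J^N_i(\gamma^N,\iota)-J(\rho,\iota)|\to0$.
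\end{theorem}

Together with Theorem~\ref{ThmConv}, this gives the main result.

\begin{corollary}\label{CorMain}
Assume \textbf{\emph{(A1)--(A3)}}. An element of $\cP(\cP(\mathcal W))$ is a limit of outcomes of $\varepsilon_N$-CE with $\varepsilon_N\to0$ if and only if it is the outcome of a monitored solution. Limits along subsequences give the same set.
\end{corollary}

The difficulty is that a player receives her whole strategy in advance, and can read its entries at histories that have not occurred. The mediator will therefore send her a table of pure noise. A few players, called messengers, will release through their states the keys that make sense of the relevant entries.

\begin{proof}[Proof of Theorem~\ref{ThmApprox}]
It suffices to treat large $N$.

\step{Step 1: sequential form of $\rho$.} Let $\kappa_T$ be a fixed dummy menu, so that we may write $Z_{t+1}=(Z_t,X_t,A_t,\kappa_{t+1})$ for all $t<T$. As $\Pi_t$ is a marginal of $\Pi_{t+1}$, the sequence $(\Pi_t)$ is a Markov chain. Let $Q_t(\pi,d\pi')$ be its transition kernels. Let $\sigma_t(\pi,\pi',z,x;\cdot)$ be a conditional law of $(A_t,\kappa_{t+1})$ given $(\Pi_t,\Pi_{t+1},Z_t,X_t)=(\pi,\pi',z,x)$.

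By \textbf{(Con)}, $\Pi_t$ determines the law of $(Z_t,X_t)$ under $\Pi$. Hence $\Pi_T$ determines $\Pi$, and $(Z_t,X_t)$ is independent of $\Pi$ given $\Pi_t$. A realization is thus obtained by running the chain and then drawing $Y$ successively from $\Pi_0,\mathfrak m_0,\sigma_0,p_0,\sigma_1,p_1,\dots$ Condition \textbf{(NS)} says that
\begin{equation}\label{EqNS}
\int Q_t(\pi,d\pi')\,\sigma_t(\pi,\pi',z,x;\{a\}\times\mathcal K)=\kappa(a|x),\qquad a\in\Gamma,
\end{equation}
for almost every $(\pi,z,x)$, where $\kappa$ is the last entry of $z$. On the exceptional Borel set we redefine $\sigma_t$ as $\kappa(\cdot|x)\otimes\delta_{\kappa_T}$. Then \eqref{EqNS} holds everywhere.

Order $\Gamma$. For $q\in\cP(\Gamma)$ and $u\in(0,1]$, let $\mathsf a(q,u)$ be the first action at which the distribution function of $q$ reaches $u$. Set $n:=N^2$, and obtain $[q]\in\cP(\Gamma)$ by rounding that distribution function up to multiples of $1/n$. Then $\mathsf a([q],u)=\mathsf a([q],\lceil nu\rceil/n)$, and this action equals $\mathsf a(q,u)$ outside a set of $u$ of measure at most $|\Gamma|/n$. Menus are rounded state by state. The number $L$ of rounded menus is at most polynomial in $N$. We identify them with the elements of the cyclic group $\mathbb Z_L$.

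\step{Step 2: the mediator's lottery.} The mediator attaches a \emph{record} to every history of time $t<T$. At the empty history $\varnothing$, he draws $\pi(\varnothing)$ from the law of $\Pi_0$, and then independent menus $Z^i(\varnothing)=\kappa^i(\varnothing)$, $i\le N$, from $\pi(\varnothing)$.

Given the records of shorter histories, the records of the histories in $\cH_t$ are independent. If $h=(h^-,\mathbf x)$, with last profile $\mathbf x=(x^1,\dots,x^N)$, its record is drawn as follows.
\begin{itemize}
\item[a)] Draw $\pi(h)$ from $Q_t(\pi(h^-),\cdot)$.
\item[b)] Independently for each $i$, draw $(A^i(h),\kappa^i(h))$ from $\sigma_t(\pi(h^-),\pi(h),Z^i(h^-),x^i;\cdot)$. Set $Z^i(h):=(Z^i(h^-),x^i,A^i(h),\kappa^i(h))$.
\item[c)] Independently for each $i$, draw $U^i(h)$ uniformly from the interval of all $u$ such that $\mathsf a(\kappa^i(h^-)(\cdot|x^i),u)=A^i(h)$.
\item[d)] Draw an independent uniform \emph{key} $K(h)\in\mathbb Z_L$.
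\end{itemize}
The \emph{label} of $h$ for player $i$ is
\[
V^i(h)=(V^i_1(h),V^i_2(h)):=\big(\lceil nU^i(h)\rceil,\ [\kappa^i(h)]+K(h)\big)\in\cV:=\rng1n\times\mathbb Z_L .
\]
Given the record of $h^-$, the action $A^i(h)$ has law $\kappa^i(h^-)(\cdot|x^i)$ by \eqref{EqNS}. So the interval in c) a.s.\ has positive length, and $U^i(h)$ is uniform on $(0,1]$. In view of d),
\begin{equation}\label{EqUnif}
V^i(h)\text{ is uniform on }\cV\text{, whatever the record of }h^- .
\end{equation}

\step{Step 3: the suggestions.} Independently, the mediator draws a uniform set $G$ of $\lceil\sqrt N\rceil$ \emph{messengers}. He splits it, in increasing order, into $\ell:=\lceil\log_2L\rceil$ groups whose sizes differ by at most one. For $t\le T-2$, use \textbf{(A3)} to choose $x^\circ,y^\circ,a^0,a^1$, depending on $t$, with
\[
\Delta_t:=p_t(y^\circ|x^\circ,a^1)-p_t(y^\circ|x^\circ,a^0)>0,
\]
and let $\bar p_t$ be the midpoint of these two probabilities. At $h\in\cH_t$, a messenger of group $r$ is told to play $a^0$ or $a^1$, according to the $r$-th binary digit of $K(h)$. At time $T-1$ she is told a fixed action.

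For $h\in\cH_{t+1}$, define an estimate $\widehat K(h)$ of $K(h^-)$. It is the residue modulo $L$ of the integer whose $r$-th binary digit is $1$ exactly when
\begin{equation}\label{EqDecode}
\sum_{j\text{ in group }r}\one\{x^j_t=x^\circ\}\big(\one\{x^j_{t+1}=y^\circ\}-\bar p_t\big)>0 .
\end{equation}
For $i\notin G$ and $h=(h^-,\mathbf x)\in\cH_t$, set
\[
\Phi_i(h):=\mathsf a\big(\widehat\kappa(\cdot|x^i),V^i_1(h)/n\big),\qquad
\widehat\kappa:=\begin{cases}[\kappa^i(\varnothing)]&\text{if }t=0,\\ V^i_2(h^-)-\widehat K(h)&\text{if }t\ge1.\end{cases}
\]
Thus $\Phi_i$ is a function of $G$, of $[\kappa^i(\varnothing)]$ and of the labels of player $i$. Let $\gamma^N$ be the law of $\Phi$. From now on we condition on $G$. All estimates are uniform in $G$.

\step{Step 4: the ideal play.} In the \emph{ideal play}, messengers follow their suggestions, and each $j\notin G$ plays $A^j(H_t)$. Given the records of shorter histories, $H_t$ is independent of the records in $\cH_t$. Hence the records met along the ideal play follow the rule a)--d), and Step~1 gives the following description.
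\begin{itemize}
\item[-] The measures $\pi(\varnothing),\pi(H_0),\dots,\pi(H_{T-1})$ form the chain $(\Pi_t)$, and so define a random measure $\Pi$ with law $\rho$.
\item[-] Given $\Pi$, the paths $Y^j$, $j\notin G$, are independent with law $\Pi$.
\item[-] The keys $K_t:=K(H_t)$ are independent and uniform. Given them, the messengers' states are independent Markov chains. Keys and messengers' states are independent of $\Pi$ and of $Y^j$ and $(U^j(H_t))_t$, $j\notin G$.
\end{itemize}
Drive the ideal play and the play generated by $\gamma^N$ with the same noise. Their states and actions coincide unless, in the ideal play, a key is misread or rounding changes an action. Given the keys, the terms in \eqref{EqDecode} are independent and bounded by $1$. Their means have the correct sign and modulus at least $c\Delta_t/2$. By Hoeffding's inequality, the two plays differ with probability at most
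\[
T\ell\exp\big(-c'\lfloor\sqrt N/\ell\rfloor\big)+NT|\Gamma|/n
\]
for some constant $c'>0$. This tends to zero, since $\ell=O(\log N)$.

By the conditional law of large numbers, $\Lambda^N-\Lambda$ and $\mu^{i,N}-\mu$ tend to zero in probability, uniformly in $i$. This proves the convergence of the outcomes. It also proves that of the costs, since $\PP(i\in G)\to0$.

\step{Step 5: the table may be taken independent of the play.} Fix $i\notin G$ and stay with the ideal play. Let $B_t:=(V^i(h))_{h\in\cH_t}$ be the table of her labels at time $t$, and let $v_t:=B_t(H_t)$. Let $\xi_t$ be the profile of the players outside $G\cup\{i\}$. Set
\[
\Xi:=\big(\Pi,\ Y^i,\ (K_t)_{t<T},\ (v_t)_{t<T},\ \text{the messengers' states}\big).
\]
Given $\Xi$, the state paths of the players outside $G\cup\{i\}$ are independent with law $M_T$. So the law $\nu_t$ of $\xi_t$ given $\Xi,\xi_0,\dots,\xi_{t-1}$ is a product measure determined by $M_t$ and $\xi_0,\dots,\xi_{t-1}$. Its marginals are bounded below by $c$. Therefore its atoms have mass at most $\tau_N:=(1-c)^{N-|G|-1}$.

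The ideal play reads only the records along its own history. Given that history and those records, all other records are therefore still generated from their predecessors by a)--d). By \eqref{EqUnif}, applied in order of increasing length, their labels for player $i$ are independent and uniform. Consequently, given $\Xi$, the probability of a value of $(B_0,\xi_0,\dots,B_{T-1},\xi_{T-1},\xi_T)$ is
\[
\nu_T(\xi_T)\prod_{t<T}\Big[\upsilon_t(B_t)\,\nu_t(\xi_t)\,|\cV|\,\one\{B_t(H_t)=v_t\}\Big],
\]
where $\upsilon_t$ is the uniform law on $\cV^{\cH_t}$. Here $H_t$ is regarded as a function of $\xi_t$, with $\Xi,\xi_0,\dots,\xi_{t-1}$ fixed. Set $r_t(B_t):=\nu_t\{\xi_t:B_t(H_t)=v_t\}$. The bracket equals
\[
|\cV|\,r_t(B_t)\cdot\upsilon_t(B_t)\cdot\nu_t\big(\xi_t\,\big|\,B_t(H_t)=v_t\big).
\]

Define a probability $\PP'$ by keeping the law of $\Xi$ and replacing each factor $|\cV|r_t(B_t)$ by $1$. If $r_t(B_t)=0$, draw $\xi_t$ from $\nu_t$. Under $\upsilon_t$, the variable $|\cV|r_t(B_t)$ is a $\nu_t$-weighted sum of independent variables with mean $1$ and variance less than $|\cV|$. So its variance is at most $|\cV|\tau_N$. Comparing the two laws one period at a time, we see that $\PP'$ is within $T(|\cV|\tau_N)^{1/2}$ in total variation of the law of the ideal play. This tends to zero, since $|\cV|$ grows polynomially in $N$.

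\step{Step 6: deviations.} Under $\PP'$, the pair $(\Pi,Y^i)$ is a realization of $\rho$. Let $I_t$ be the corresponding information. We claim that there is a representation with a random element $\zeta$, independent of $(\Pi,Y^i)$, such that the tables are functions of $\zeta$ and each $H_t$, $t<T$, is a function of $(I_t,\zeta)$.

Indeed, the tables and the second components of the $v_t$ are independent, uniform and independent of $(\Pi,Y^i)$. Include them in $\zeta$, together with auxiliary uniform variables. The remaining variables of period $t$ can then be generated in the following order.
\begin{itemize}
\item[-] The first component of $v_t$ is drawn as in c), from a law determined by $(\kappa^i_t,X^i_t,A^i_t)$.
\item[-] For $t\ge1$, the key $K_{t-1}$ is the second component of $v_{t-1}$ minus $[\kappa^i_t]$.
\item[-] The messengers' states are drawn from $\mathfrak m_0$ if $t=0$, and otherwise from laws determined by their previous states and $K_{t-1}$.
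\item[-] The profile $\xi_t$ is drawn from a law determined by $M_t$, $H_{t-1}$, $X^i_t$, the messengers' states, $B_t$ and $v_t$.
\end{itemize}
Since $I_t$ determines $I_s$ for $s\le t$, the claim follows by induction.

Now let $w$ be any $N$-player strategy modification, and set $b_t:=w(\Phi_i)(H_t)$. Under $\PP'$, the action $b_t$ is a function of $(I_t,\zeta)$. For fixed $\zeta$ this defines a strategy modification in the MFG. So \textbf{(Opt)} yields
\[
\E'\big[C(b;X^i,A^i,\mu)\big]\ge J(\rho,\iota).
\]
By Steps~4 and~5, the left-hand side differs by $o(1)$ from $\E[C(b;X^i,A^i,\mu^{i,N})\,|\,G]$, computed in the play generated by $\gamma^N$. The error is uniform in $i$, $w$ and $G\not\ni i$. Since $\PP(i\in G)\to0$ and $C$ is bounded, Lemma~\ref{LemCM} gives
\[
J^N_i(\gamma^N,w)\ge J(\rho,\iota)-o(1)=J^N_i(\gamma^N,\iota)-o(1),
\]
uniformly in $i$ and $w$.
\end{proof}

\begin{remark}
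As in \cite{CF,BCF}, the gain from a deviation is measured before the suggestion is drawn. A player who turns out to be a messenger may gain a non-vanishing amount, but this happens with probability $O(N^{-1/2})$. The exact equilibria of Section~\ref{SecEx} use no messengers.
\end{remark}

\section{A Folk Theorem}\label{SecFolk}

We now determine how large the set of limits is for repeated games. Let the state be a noisy signal of the last action, and let costs be stationary:
\[
p_t(y|x,m,a)=p(y|a),\qquad f_0=0,\qquad f_t(x,m,a)=F(x,m)\quad(t\ge1).
\]
If the population's actions in a round have distribution $\theta\in\cP(\Gamma)$, the next states have distribution $\theta p:=\sum_a\theta(a)p(\cdot|a)$. Action $a$ then has expected cost
\[
u(a,\theta):=\sum_{y\in\X}p(y|a)F(y,\theta p).
\]
We call $u$ the \emph{stage game} and make the following assumptions.
\begin{itemize}
\item[\textbf{(A4)}] The vectors $p(\cdot|a)$, $a\in\Gamma$, are linearly independent.
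\item[\textbf{(A5)}] There are distinct actions $a^+,a^-$ such that $u(a^s,\delta_{a^s})<u(b,\delta_{a^s})$ for $s\in\{+,-\}$ and $b\ne a^s$.
\end{itemize}
Assumptions \textbf{(A2)} and \textbf{(A3)} then hold as well.

As in \cite{MV,KST}, a distribution $\lambda\in\cP(\cP(\Gamma))$ is a \emph{coarse correlated equilibrium} of the stage game if
\begin{equation}\label{EqCCE}
\int\Big(u(b,\theta)-\sum_a\theta(a)u(a,\theta)\Big)\lambda(d\theta)\ge0\qquad\text{for all }b\in\Gamma .
\end{equation}
For a monitored solution $\rho$, let $\theta_t$ be the law of $A_t$ under $\Pi$, and set $\lambda_\rho:=\frac1T\sum_{t<T}\mathrm{Law}(\theta_t)$. By Corollary~\ref{CorMain}, the measures $\lambda_\rho$ are exactly the limits, as $N\to\infty$, of the time-averaged laws of the empirical action distribution in approximate CE.

\begin{theorem}\label{ThmFolk}
In the repeated game above, assume \textbf{\emph{(A1)}}, \textbf{\emph{(A4)}} and \textbf{\emph{(A5)}}.
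\begin{itemize}
\item[i)] For every $T$ and every monitored solution $\rho$, the measure $\lambda_\rho$ is a coarse correlated equilibrium of the stage game.
\item[ii)] For every coarse correlated equilibrium $\lambda$ of the stage game, there are monitored solutions $\rho_T$ with horizon $T$ such that $\lambda_{\rho_T}\to\lambda$ as $T\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The fair lottery between $\delta_{a^+}$ and $\delta_{a^-}$ satisfies \eqref{EqCCE} strictly, and so does its mixture with a small multiple of any distribution. Hence every action, even a strictly dominated one, can be played in a non-vanishing fraction of the rounds.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmFolk}]
By \textbf{(Con)}, the constant modification $w_t=b$ costs $\sum_t\E[u(b,\theta_t)]$, and $\iota$ costs $\sum_t\E[\sum_a\theta_t(a)u(a,\theta_t)]$. So \textbf{(Opt)} gives i).

For ii), fix $\varepsilon\in(0,1)$. It suffices to find, for all large $T$, a monitored solution with $W_1(\lambda_\rho,\lambda)\le3\varepsilon$.

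\step{Step 1: constants.} By \textbf{(A5)} there are $e_0\in(0,1)$ and $r_0>0$ such that
\begin{equation}\label{EqStrict}
u(b,\theta)\ge u(a^s,\theta)+r_0\qquad\text{if }b\ne a^s\text{ and }\dist(\theta,\delta_{a^s})\le e_0 .
\end{equation}
Set $r:=e_0r_0/2$. Choose a finitely supported $\lambda'$ with $W_1(\lambda',\lambda)\le\varepsilon$ for which the integrals in \eqref{EqCCE} are at least $-r\varepsilon/4$. Let $\omega$ be a concave non-decreasing modulus of continuity of $u$ in $\theta$. Choose $\eta\in(0,1/2)$ with $\max\{\omega(2\eta),\eta\,\omega(1)\}\le r\varepsilon/8$. Let $\chi\colon[0,1]\to[\eta,1]$ be continuous, equal to $1$ on $[0,\eta]$ and to $\eta$ on $[2\eta,1]$. Then
\begin{equation}\label{EqChi}
2\chi(v)\omega(v)\le r\varepsilon/4,\qquad 1-\chi(v)\le v/\eta,\qquad v\in[0,1].
\end{equation}
By \textbf{(A4)} there is a function $z$ with $\sum_yp(y|b)z(a,y)=\one\{b\ne a\}$ for all $a,b$. None of these choices depends on $T$.

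\step{Step 2: an auxiliary game.} The representative player carries a \emph{score}, initially zero. Once it exceeds $T^{2/3}$, it is frozen and she is \emph{flagged}. Let $T_1:=T-\lceil\varepsilon T\rceil$.
\begin{itemize}
\item[-] In a round $t<T_1$, the mediator secretly draws $\vartheta_t$ from $\lambda'$ and independently declares the round \emph{active} or \emph{idle}. In an idle round the player must play $a^+$. In an active round she chooses freely. If she is not flagged, she first receives a message $B_t$ drawn from $\vartheta_t$, and her score then increases by $z(B_t,X_{t+1})$. If she is flagged, she receives no message.
\item[-] In a round $t\ge T_1$, the mediator secretly draws a fair sign $s_t$. An unflagged player is told $a^{s_t}$, and a flagged one is told it with probability $1-e_0$. If told, she must play it; otherwise she chooses freely. The score does not change.
\end{itemize}
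Let $W_t$ consist of $\vartheta_t$ and the type of the round, or of $s_t$. It is revealed at the end of round $t$. A pure \emph{policy} specifies the free choices as functions of what the player has observed. There are finitely many pure policies.

Let the population use a mixed policy $\sigma$. For each sequence $W=(W_t)$, the law of the player's path given $W$ is affine in $\sigma$. Up to and including $A_t$, it depends only on $W_0,\dots,W_t$. Let $\theta_t$ be the law of $A_t$ given $W$. For $t<T_1$, let $n_t$ be the probability that she is flagged or disobeys her message, given $W_0,\dots,W_{t-1}$ and given that round $t$ is active. We complete the description by letting round $t$ be active with conditional probability $\chi(n_t)$.

An individual takes the law of $W$ and the $\theta_t$ as given, and minimizes $\E\sum_tu(A_t,\theta_t)$. This cost is affine in her own mixed policy and continuous in $\sigma$. By Kakutani's theorem, some $\sigma$ is a best response to itself. Fix such a $\sigma$.

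The policy $\sigma$ remains optimal if the compulsory actions are made optional. Indeed, $\theta_t=\delta_{a^+}$ in idle rounds, and $\dist(\theta_t,\delta_{a^{s_t}})\le e_0$ for $t\ge T_1$. By \eqref{EqStrict}, each compulsory action therefore minimizes the cost of its round. The state it produces affects neither the score nor later messages or transitions.

\step{Step 3: the monitored solution.} Let the player use $\sigma$. Let $\mathcal G_t$ be generated by her pure policy and by the draws $W_l$, messages and states $X_l$ with $l<t$. Define
\[
\kappa_t(a|x):=\PP(A_t=a\,|\,\mathcal G_t,\,X_t=x),\qquad\Pi:=\mathrm{Law}(Y\,|\,W),\qquad\rho:=\mathrm{Law}(\Pi).
\]
The variable $Z_t$ is $\mathcal G_t$-measurable. Given $W$ and $\mathcal G_t$, the state $X_t$ has law $p(\cdot|A_{t-1})$, or $\mathfrak m_0$ if $t=0$. This gives \textbf{(Con)}. The measures $\Pi_t$ and $M_t$ are functions of $W_0,\dots,W_{t-1}$. So $(\Pi_t,Z_t)$ is $\mathcal G_t$-measurable, and \textbf{(NS)} follows from the tower property.

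Given a modification $w$, a player in the auxiliary game can apply $\sigma$ to her actual observations, compute $I_t$, and play $w_t(I_t)$. Messages and scores depend on her states and not otherwise on her actions. By the argument of Lemma~\ref{LemCM}, her cost is $J(\rho,w)$. Step~2 now gives \textbf{(Opt)}.

\step{Step 4: few players are flagged.} Let $J^\circ$ be the expected cost of a fictitious player who always receives a message and obeys it. Consider any policy. Let $D$ be the number of active rounds in which the player is unflagged and disobeys, and let $E$ be the event that she is ever flagged. By the choice of $z$, her expected final score is $\E[D]$. Hence
\begin{equation}\label{EqD}
\E[D]\le T^{2/3}+\|z\| .
\end{equation}
We compare her cost with $J^\circ$, round by round and conditionally on the past.

Each disobedience saves at most $2\|u\|$. Next, in an active round the $\lambda'$-average of $\dist(\theta_t,\vartheta_t)$ is at most $n_t$. A flagged player chooses her action independently of $\vartheta_t$. By the choice of $\lambda'$, the concavity of $\omega$ and \eqref{EqChi}, her expected saving in a round $t<T_1$ is at most
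\[
\chi(n_t)\big(r\varepsilon/4+2\omega(n_t)\big)\le r\varepsilon/2 .
\]
Finally, in a round $t\ge T_1$ a flagged player is uninformed with probability $e_0$, and then misses $a^{s_t}$ with probability at least $1/2$. By \eqref{EqStrict} she loses at least $r$. Altogether, the policy costs at least
\[
J^\circ-2\|u\|\big(T^{2/3}+\|z\|\big)+\tfrac12r\varepsilon T\,\PP(E).
\]

For a policy that obeys every message, the score is a martingale with increments bounded by $\|z\|$. Chebyshev's inequality gives $\PP(E)\le\|z\|^2T^{-1/3}$, so this policy costs at most $J^\circ+2\|u\|\|z\|^2T^{2/3}$. Since $\sigma$ is optimal, it follows that $\PP(E)=O(T^{-1/3})$ under $\sigma$.

\step{Step 5: conclusion.} Under $\sigma$, the definition of $n_t$ and \eqref{EqD} give
\[
\eta\sum_{t<T_1}\E[n_t]\le\sum_{t<T_1}\E[\chi(n_t)n_t]\le\E[D]+T\,\PP(E)=O(T^{2/3}).
\]
For $t<T_1$, by \eqref{EqChi},
\[
\E[\dist(\theta_t,\vartheta_t)]\le\E[1-\chi(n_t)+n_t]\le(1+1/\eta)\,\E[n_t].
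\]
Since $\vartheta_t$ has law $\lambda'$, we obtain $W_1(\lambda_\rho,\lambda')\le\varepsilon+O(T^{-1/3})$. Thus $W_1(\lambda_\rho,\lambda)\le3\varepsilon$ for large $T$.
\end{proof}

\section{A Toy Example}\label{SecEx}

We now show that the new limits already arise from exact equilibria. Let $T=2$ and $\X=\Gamma=\{-1,1\}$, and let $\mathfrak m_0$ be uniform. Write $\overline m$ for the mean of $m$, and set
\begin{gather*}
p_t(y|x,m,a)=\frac{2+ay}4,\\
f_0(x,m,a)=c_0\one\{a=1\},\qquad f_1(x,m,a)=-c_1\overline m,\qquad F(x,m)=-x\,\overline m,
\end{gather*}
with $0<c_0\le3/32$ and $c_1\ge0$. Action $1$ at time $0$ is a costly contribution to a public good. The player's own state $X_1$ enters neither her costs nor her dynamics. At time $1$ the players face a coordination problem.

A correlated solution in the sense of \cite{CF,BCF} is the law of a pair $(\Phi,\mu)$, independent of the player's initial state and noise. Here $\Phi$ is a random map $\{0,1\}\times\X\to\Gamma$, the player uses the actions $\Phi(t,X_t)$, and $\mu_t=\mathrm{Law}(X_t|\mu)$. Both papers require, in particular, that it does not pay to replace $\Phi$ by another such map chosen as a function of $\Phi$.

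\begin{proposition}\label{PropEx}
In the game above, the following hold.
\begin{itemize}
\item[i)] For every $N\ge2$ there is a CE in which all players contribute. Along these equilibria, the fraction of players with $X^j_1=1$ tends to $3/4$ in probability.
\item[ii)] In every correlated solution in the sense of \cite{CF} or \cite{BCF}, the player a.s.\ does not contribute, and $\mu_1(1)=1/4$.
\item[iii)] If $\gamma^N$ is a product measure and an $\varepsilon_N$-CE, that is, an $\varepsilon_N$-Nash equilibrium, then the expected fraction of contributors is at most $\varepsilon_N/c_0+O(N^{-1/2})$.
\end{itemize}
\end{proposition}

\begin{proof}
i) Set $\Phi_i=1$ on $\cH_0$. For each $h\in\cH_1$, the mediator draws fair signs $s(h),s^1(h),\dots,s^N(h)$, all independent. He sets $\Phi_i(h)=s(h)$ if $x^i_1=1$, and $\Phi_i(h)=s^i(h)$ otherwise.

Let player $i$ deviate arbitrarily, and condition on $(\Phi_i,H_1)$. If $X^i_1=1$, she knows $s(H_1)$, and $\overline{\mu}^{\,i,N}_2$ has conditional mean $s(H_1)\mu^{i,N}_1(1)/2$. Obeying is then optimal, with expected terminal cost $-\mu^{i,N}_1(1)/4$. If $X^i_1=-1$, the sign $s(H_1)$ is conditionally still fair, and both actions have expected terminal cost $0$.

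The variable $\mu^{i,N}_1(1)$ has mean $3/4$ and is independent of $(\Phi_i,H_0,X^i_1)$. Contributing raises the probability of $X^i_1=1$ by $1/2$. It therefore lowers the optimal expected terminal cost by $\frac12\cdot\frac14\cdot\frac34=\frac3{32}\ge c_0$. Player $i$ has no influence on her cost $f_1$. So obedience is optimal at both dates. The last assertion is the law of large numbers.

ii) Consider the deviation that plays $-1$ at time $0$ and $\Phi(1,x')$ at time $1$, where $x'$ minimizes $-\frac12\Phi(1,x')\E[\overline\mu_2|\Phi]$. Given $\Phi$, the state $X_1$ is independent of $\mu$. So the conditional terminal cost of obedience is an average of these two quantities, and is not below their minimum. The deviation thus saves at least $c_0\PP(\Phi(0,X_0)=1)$, which must vanish.

iii) Given $H_1$, the $\Phi_j$ are independent, and a deviation of player $i$ does not change the conditional laws of the others. Set $\alpha:=\frac1N\sum_j\E[A^j_1|H_1]$. Given $(\Phi_i,H_1)$, action $b$ has expected terminal cost $-b\alpha/4+O(1/N)$. The terminal cost of obedience is therefore at least $-\E|\alpha|/4-O(1/N)$.

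Playing $-1$ and then the sign of $\alpha$ has terminal cost $-\E[\ell_i|\alpha|]/4+O(1/N)$, where $\ell_i:=(2-X^i_1)/(2+A^i_0X^i_1)$ is the likelihood ratio. Given $(\Phi,H_0)$, the $\ell_i$ are independent and bounded, with mean $1$. So $\E|\frac1N\sum_i\ell_i-1|=O(N^{-1/2})$. Averaging the equilibrium inequalities over $i$ gives the claim.
\end{proof}

The equilibria in i) cost each player $c_0-c_1/2-9/64$. Without contributions the cost is at least $c_1/2-1/4$. The gain can therefore be made arbitrarily large by increasing $c_1$.

\begin{remark}\label{RemNS}
Condition \textbf{(NS)} cannot be dropped from Corollary~\ref{CorMain}. Keep $T$, $\X$, $\mathfrak m_0$, $F$ and the formula for $p_1$, and take $\Gamma=\{-1,0,1\}$. Let $p_0(1|x,a)$ be $1/2$ for $a=\pm1$ and $3/4$ for $a=0$. Set $f_0=\one\{a=0\}$ and $f_1=\frac1{10}|a|\one\{x=-1\}$.

Consider the following outcome. A fair sign $s$ is drawn. At time $0$, two thirds of the players play $s$ and the rest play $-s$, independently of their states. At time $1$, players in state $1$ play $s$ and the others play $0$. Then $M_1$ is deterministic and $\overline\mu_2=s/4$.

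With constant menus, \textbf{(Con)} and \textbf{(Opt)} hold. In particular, a player in state $-1$ would gain only $1/24<1/10$ by guessing $s$ from $A_0$.

On the other hand, let $\rho$ have this outcome and satisfy \textbf{(Con)} and \textbf{(NS)}. As $\Pi_1$ determines $s$, we have $\kappa_1(\cdot|1)=\delta_s$ on $\{X_1=1\}$. By \textbf{(Con)}, $X_1$ is independent of $(\Pi,\kappa_1)$, so this identity holds almost surely. A player in state $-1$ can then read $s$ from her menu and gain $1/8>1/10$. Hence \textbf{(Opt)} fails. By Theorem~\ref{ThmConv}, the outcome is not a limit of approximate CE.
\end{remark}

\appendix
\section{Stability under resampling}\label{SecApp}

The second part of the following argument is a finitary form of the minimal-norm proof of the mean ergodic theorem \cite{Birkhoff}.

\begin{proof}[Proof of Lemma~\ref{LemStab}]
Let $\nu:=q^1\otimes\dots\otimes q^N$. Then
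\[
\frac{\nu R(\xi)}{\nu(\xi)}=\frac1N\sum_{j=1}^N\frac1{|\X|\,q^j(\xi^j)} .
\]
Under $\nu$ the summands are independent, with mean $1$ and variance at most $1/c$. Hence $\dist(\nu R,\nu)\le(cN)^{-1/2}$. Markov kernels contract total variation, so
\begin{equation}\label{EqTV}
\dist(\nu S',\nu)\le k(cN)^{-1/2}\qquad\text{for all }k\ge1\text{ and }S'\in\mathcal C_k .
\end{equation}

For a kernel $S$, define
\[
e(S):=\frac1N\sum_{i=1}^N\E|Sd^i(\bX_t)|^2\in[0,|\X|],\qquad e_k:=\min_{S\in\mathcal C_k}e(S).
\]
The sequence $(e_k)$ is non-increasing. Let $l:=\lfloor\frac14\log_2N\rfloor$. Some $k\in\{1,2,4,\dots,2^{l-1}\}$ satisfies $e_k-e_{2k}\le|\X|/l$. Fix this $k$, and let $S\in\mathcal C_k$ attain $e_k$.

For $S'$ and $\bX'$ as in the statement, the parallelogram identity reads
\[
|g^i(\bX')-g^i(\bX_t)|^2=2|g^i(\bX_t)|^2+2|g^i(\bX')|^2-4\Big|\frac{g^i(\bX_t)+g^i(\bX')}2\Big|^2 .
\]
Take expectations and average over $i$. The first term gives $2e_k$. By \eqref{EqTV}, the second gives at most $2e_k+2|\X|k(cN)^{-1/2}$. Given $\cF_t$, the midpoint in the third term has mean $\frac12(S+S'S)d^i(\bX_t)$, and $\frac12(S+S'S)\in\mathcal C_{2k}$. By Jensen's inequality, the third term gives at most $-4e_{2k}$. Thus ii) holds with
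\[
\delta_N:=\frac{4|\X|}{l}+\frac{2|\X|}{c^{1/2}N^{1/4}},
\]
and i) holds with the same $\delta_N$ by \eqref{EqTV}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aumann} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{J. Math. Econom.}, 1:67--96, 1974.

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90:5--43, 1999.

\bibitem{BK} J.-P. Beno\^it and V.~Krishna. Finitely repeated games. \emph{Econometrica}, 53:905--922, 1985.

\bibitem{Birkhoff} G.~Birkhoff. The mean ergodic theorem. \emph{Duke Math. J.}, 5:19--20, 1939.

\bibitem{BCF} O.~Bonesini, L.~Campi, and M.~Fischer. Correlated equilibria for mean field games with progressive strategies. arXiv:2212.01656, 2022.

\bibitem{CCF} L.~Campi, F.~Cannerozzi, and M.~Fischer. Coarse correlated equilibria for continuous time mean field games in open loop strategies. arXiv:2303.16728, 2023.

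\bibitem{CCT} L.~Campi, F.~Cannerozzi, and I.~Tzouanas. Optimal coarse correlated equilibria in mean field games: linear programming and no-regret learning. arXiv:2606.20062, 2026.

\bibitem{CF} L.~Campi and M.~Fischer. Correlated equilibria and mean field games: a simple model. \emph{Math. Oper. Res.}, 47:2240--2259, 2022.

\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{ES} J.~C. Ely and M.~Szydlowski. Moving the goalposts. \emph{J. Polit. Econ.}, 128:468--506, 2020.

\bibitem{Forges86} F.~Forges. An approach to communication equilibria. \emph{Econometrica}, 54:1375--1385, 1986.

\bibitem{Forges88} F.~Forges. Can sunspots replace a mediator? \emph{J. Math. Econom.}, 17:347--368, 1988.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79:46--71, 1998.

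\bibitem{Green} E.~J. Green. Noncooperative price taking in large dynamic markets. \emph{J. Econom. Theory}, 22:155--182, 1980.

\bibitem{HST} Y.~Heller, E.~Solan, and T.~Tomala. Communication, correlation and cheap-talk in games with public information. \emph{Games Econom. Behav.}, 74:222--234, 2012.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{KST} F.~Koessler, M.~Scarsini, and T.~Tomala. Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312, 2021.

\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30:1693--1761, 2020.

\bibitem{LLF} D.~Lacker and L.~Le~Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.}, 33:2681--2733, 2023.

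\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{MV} H.~Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. \emph{Internat. J. Game Theory}, 7:201--221, 1978.

\bibitem{Muller} P.~Muller, R.~Elie, M.~Rowland, M.~Lauri\`ere, J.~Perolat, S.~Perrin, M.~Geist, G.~Piliouras, O.~Pietquin, and K.~Tuyls. Learning correlated equilibria in mean-field games. arXiv:2208.10138, 2022.

\bibitem{Radner} R.~Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. \emph{Econometrica}, 49:1127--1148, 1981.

\bibitem{Solan} E.~Solan. Characterization of correlated equilibria in stochastic games. \emph{Internat. J. Game Theory}, 30:259--277, 2001.

\bibitem{Zhao} Z.~Zhao et al. Mean field correlated imitation learning. arXiv:2404.09324, 2024.

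\end{thebibliography}

\end{document}
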